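# On the Inevitable Loss of Plasticity of Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks trained on a long sequence of tasks are observed to lose the ability to learn. Existing theory describes states from which learning cannot resume, but leaves open whether training must reach them. We prove that it must, for ReLU binary classifiers with one hidden layer trained by unregularized, constant-step SGD on a dataset whose labels are periodically redrawn. The inputs need only be positively correlated, which holds for any finite dataset inside the unit ball once the hidden units have biases. For every width, initialization, task length and batch size, almost surely, each neuron dies or becomes confined to a single input. The survivors fade at an explicit exponential rate, and the average training accuracy at the end of a task tends to 1/2. In the same setting, wide networks solve arbitrarily many initial tasks, and linear networks do not collapse.

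## 1 Introduction

A network that has been trained on many tasks often learns the next one worse than a new network would. This *loss of plasticity* has been documented in supervised and reinforcement learning (Lyle et al., 2023; Sokar et al., 2023; Dohare et al., 2024). Is it an accident of poor tuning? Would a large enough network avoid it?

Dohare et al. (2024) argue from experiments that gradient descent alone cannot sustain learning, and Hernandez-Garcia et al. (2026) observe that scale delays the decline. On the theoretical side, Joudaki et al. (2026) prove that frozen and cloned units form invariant manifolds. They do not prove that training reaches these manifolds, and they find them to be frequently unstable in experiments.

Our starting point is an idea from the single-task analysis of Tachet des Combes et al. (2018). A ReLU neuron trained on one input moves along a hyperbola, and the signs of the input correlations control what happens to its other activations. Those authors assume an initialization that splits the network into independent modes. We show that continual training creates such modes by itself, and then extinguishes them. Sections 3, 4 and 5 take up three questions:

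*Must a ReLU network eventually stop learning?*

*What does width change?*

*Is the nonlinearity responsible?*

**Emergence of independent modes** From any initialization, every neuron is eventually active on at most one input. We assume no bound on the weights and use no regularizer.

**Loss of plasticity** Each surviving mode decays exponentially, at a rate set by the frequency and norm of its input. Training accuracy falls to chance.

**Width** For any $K$, a wide enough network solves the first $K$ tasks with high probability. Width postpones the failure but cannot prevent it.

**Nonlinearity** With the same hyperparameters and the identity activation, the outputs never die out.

## 2 Setup and notations

Let $x_1,\dots,x_n\in\mathbb R^d$ be nonzero inputs, with $n\ge2$. Write $r_i=\|x_i\|$, $u_i=x_i/r_i$ and $\rho_{ik}=u_i\cdot u_k$. The network is
$$f(x)=\sum_{j=1}^m z_j\,(w_j\cdot x)_+ .$$
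We assume

> **(H1)** $0<\rho_{ik}<1$ for all $i\ne k$.

Hidden biases amount to appending a coordinate $1$ to each input. With biases, (H1) therefore holds for any distinct points of the open unit ball. It also holds for any distinct points with nonnegative coordinates, such as images.

An example is a pair $(i,\ell)$ with $\ell=\pm1$. Its loss is $\phi(\ell f(x_i))$, and we put $g=-\phi'$ and $g_0=g(0)$. We require $g$ to be nonincreasing, $[0,1]$-valued and Lipschitz near $0$, with $g_0>0$. This covers the cross-entropy, $g(v)=1/(1+e^v)$, and the hinge loss, $g(v)=\mathbf 1_{v<1}$.

Both layers are trained by SGD with batch size $B$ and a constant step $0<\eta<1/\max_i r_i$. The derivative of the ReLU at $0$ is taken to be $0$. We call $y_{ji}=w_j\cdot u_i$ the *activations* of neuron $j$, and say that $j$ is *active* on $i$ if $y_{ji}>0$. The *gain* of an example $e=(i_e,\ell_e)$ is $\gamma_e=g(\ell_ef(x_{i_e}))$. One step reads
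$$w_j\leftarrow w_j+z_j\sum_i a_iu_i,\qquad z_j\leftarrow z_j+\sum_i a_iy_{ji},\qquad a_i=\frac{\eta r_i}{B}\sum_{e:\,i_e=i}\ell_e\gamma_e, \tag{1}$$
where the first two sums run over the inputs on which $j$ is active. Note that $\sum_i|a_i|\le\eta\max_ir_i<1$. We write $\xi_i$ for the value of $a_i$ when all gains equal $g_0$.

A *task* is a sequence of $T$ batches. It is *pure* if all its examples equal the same pair $(i,\ell)$. Tasks are i.i.d. and independent of the initial weights, and they satisfy

> **(H2)** Flipping all the labels of a task does not change its law.
>
> **(H3)** Each of the $2n$ pure tasks has probability at least $q>0$.

The main example is **random relabeling**: each task draws uniform labels for the $n$ inputs, then samples inputs uniformly with replacement. This is a binary form of a standard plasticity benchmark (Kumar et al., 2023). The assumptions also hold if a fair coin chooses between one fixed labeling and its opposite.

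A neuron that is active on no input is *dead*, and it never moves again. The *size* of neuron $j$ is $s_j=\max(|z_j|,\max_iy_{ji})$ if it is alive, and $s_j=0$ otherwise. We put $s=\max_js_j$ and write $s(t)$ for its value after $t$ steps. A neuron is *eventually confined* if, for some $i$, it is active on no input other than $i$ from some time on.

## 3 Learning dynamics on a stream of tasks

### 3.1 Emergence of independent modes

When only input $i$ contributes to the update of neuron $j$, (1) becomes
$$y_{ji}\pm z_j\ \leftarrow\ (1\pm a_i)(y_{ji}\pm z_j). \tag{2}$$
The quantity $y_{ji}^2-z_j^2$ is the hyperbolic invariant of Tachet des Combes et al. (2018). Gradient flow conserves it, whereas a discrete step multiplies it by $1-a_i^2$. Our first result says that (2) ends up governing the whole network.

**Theorem 3.1.** *Assume (H1–3). For every width and all initial weights, almost surely, $\sum_t s(t)<\infty$ and every neuron is eventually confined.*

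The proof is in Appendix A and has three steps.

1. Contradictory labels on one input contract the hyperbolas. By (H1), this also lowers the other activations, up to a small error. A bounded sequence of tasks can therefore disconnect a large neuron from an input by a wide margin.
2. While the largest neurons see only one input each, the network shrinks on average, so the disconnection is likely to last.
3. An induction on the number of remaining connections gives a probability of collapse that is bounded below uniformly in the weights. A zero–one law concludes.

### 3.2 Loss of plasticity

Let $\mathrm{Acc}_N$ be the fraction of the examples of task $N$ that the network classifies correctly *after* training on that task. A zero output counts as one half. Define
$$\lambda_i=-\,\mathbb E\sum_{\text{steps of a task}}\log(1-\xi_i^2),$$
which is positive by (H3).

**Theorem 3.2.** *Assume (H1–3). For every width and all initial weights, the following hold almost surely.*

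1. *The output $f(x_i)$ tends to $0$ for every $i$.*
2. *A neuron $j$ that never dies is eventually confined to some input $i$, and its weights after $N$ tasks satisfy $\frac1N\log(y_{ji}^2+z_j^2)\to-\lambda_i$.*
3. *$\frac1N(\mathrm{Acc}_1+\dots+\mathrm{Acc}_N)\to\frac12$.*

*Proof.* We have $|f(x_i)|\le mr_is^2$, so the outputs are summable in time by Theorem 3.1. This gives the first claim. Since $g$ is Lipschitz near $0$, the differences $|a_i-\xi_i|$ are summable too.

Choose a time $t_0$ after which all neurons are confined and no further neuron dies. From then on every survivor obeys (2). Summing over the steps of the first $N$ tasks, set
$$U_i(N)=\tfrac12\sum\log(1-\xi_i^2),\qquad \Theta_i(N)=\sum\operatorname{artanh}\xi_i .$$
Since $\log(1\pm\xi)=\frac12\log(1-\xi^2)\pm\operatorname{artanh}\xi$, after $N$ tasks a survivor on input $i$ satisfies
$$y_{ji}\pm z_j=(y_{ji}\pm z_j)(t_0)\,\exp\big(U_i(N)\pm\Theta_i(N)+O(1)\big), \tag{3}$$
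where the $O(1)$ term is random but bounded in $N$. By the law of large numbers, $U_i(N)/N\to-\lambda_i/2$. By (H2–3), $\Theta_i$ is a nondegenerate symmetric random walk with bounded increments. Hence $\Theta_i(N)=o(N)$, and the second claim follows.

After $t_0$, the sign of $f(x_i)$ is that of $P_i-Q_i$, where $P_i$ and $Q_i$ are the sums of $(y_{ji}+z_j)^2$ and $(y_{ji}-z_j)^2$ over the survivors on $i$. If either sum vanishes, this sign never changes. Otherwise (3) gives $\log(P_i/Q_i)=4\Theta_i(N)+O(1)$, and this logarithm moves by a bounded amount within a task. The sign can therefore change only in tasks that start with $|\Theta_i|\le C$, for some finite random $C$.

For each integer $C$, the Berry–Esseen theorem gives $\mathbb P(|\Theta_i(N)|\le C)=O(N^{-1/2})$. Thus $\sum_N N^{-1}\mathbf 1_{|\Theta_i(N)|\le C}<\infty$ almost surely. By Kronecker's lemma, these tasks have density zero.

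On all other late tasks, $\mathrm{Acc}_N$ equals the accuracy *before* training on the task. By (H2), that accuracy has conditional mean $1/2$ given the past. The strong law for bounded martingale differences proves the third claim. ∎

**Interpretation** On all but a vanishing fraction of tasks, training changes no prediction at all. The damage also grows with age. The size is exponentially small in $N$ and at most doubles per step. Bringing an output back to a fixed nonzero level therefore takes at least of order $N$ steps, whatever labels are supplied.

For $B=1$ and an input sampled with frequency $p_i$, the rate is
$$\lambda_i=-Tp_i\log(1-\eta^2g_0^2\|x_i\|^2).$$
Tachet des Combes et al. (2018) found that frequent inputs of large norm are learned first. Here they are the ones whose neurons fade fastest.

**On the assumptions** The proof uses pure tasks, which are very rare when $T$ is large. It shows that collapse is certain, but gives no realistic estimate of when it begins. Assumption (H3) holds for sampling with replacement. It fails if every task is required to visit every input.

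### 3.3 Phase diagram

In the single-task phase diagram, a mode $(y,z)$ with $y>0$ can learn the label $\ell$ exactly when $y+\ell z>0$. On a stream, only the closure of the region where both labels can be learned stays populated.

**Corollary 3.3.** *Almost surely, every survivor $j$ on input $i$ eventually satisfies $y_{ji}\ge|z_j|$.*

*Proof.* Suppose $y_{ji}<|z_j|$ at some time after $t_0$. Then $y_{ji}+z_j$ and $y_{ji}-z_j$ have opposite signs forever. By (3), the ratio of their moduli is $\exp(2\Theta_i(N)+O(1))$. The walk $\Theta_i$ is unbounded in both directions, so their sum $2y_{ji}$ becomes negative. This contradicts survival. ∎

## 4 Wider neural networks

Theorem 3.2 applies to networks that start out learning perfectly. We show this with the perceptron argument of Novikoff (1962), applied in the kernel regime (Jacot et al., 2018).

**Theorem 4.1.** *Assume (H1), random relabeling, the hinge loss and $B=1$. Take $\eta=1/m$, and initialize with $z_j=0$ and independent $w_j\sim\mathcal N(0,I)$. Fix $K$ and $\varepsilon>0$. For all large enough $m$ and $T$, with probability at least $1-\varepsilon$, each of the first $K$ tasks ends with zero loss on all $n$ inputs.*

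*Proof.* Let $G_{ik}=\mathbb E\,(w\cdot x_i)_+(w\cdot x_k)_+$ for $w\sim\mathcal N(0,I)$. The functions $w\mapsto(w\cdot x_i)_+$ have their kinks on distinct hyperplanes. They are thus linearly independent, and $G$ is positive definite.

Call a step with gain $1$ an update. Fix $M$, consider any sequence of at most $M$ updates, and let $\beta_i$ be the sum of the labels of the updates on input $i$. By (1),
$$w_j=w_j(0)+O\Big(\tfrac{\|w_j(0)\|}{m^2}\Big),\qquad z_j=\frac1m\sum_i\beta_i\,(w_j(0)\cdot x_i)_++O\Big(\tfrac{\|w_j(0)\|}{m^3}\Big).$$
So, with probability tending to $1$ as $m\to\infty$, we have $|f(x_i)-(G\beta)_i|\le1$ for all $i$ and all such sequences.

For a task with label vector $\ell$, put $\beta^*=\Gamma G^{-1}\ell$ with $\Gamma=3+\max_iG_{ii}$. An update on $i$ requires $\ell_i(G\beta)_i<2$. It changes $(\beta-\beta^*)^{\top}G(\beta-\beta^*)$ by
$$2\ell_i(G\beta)_i-2\Gamma+G_{ii}\le-1 .$$
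A task preceded by $M'$ updates therefore contains at most $C(1+M')^2$ updates, where $C$ depends only on the inputs. Iterating bounds the number of updates in $K$ tasks by an integer $M_K$ independent of $m$, $T$ and $M$. We take $M=M_K+1$.

For large $T$, with probability at least $1-\varepsilon/2$, each of the $K$ tasks contains $M$ disjoint stretches in which every input appears. One of these stretches has no update. All margins are then at least $1$, and the weights stay fixed until the task ends. ∎

## 5 On the role of the ReLU

Multiplicative noise alone does not explain Theorem 3.2.

**Theorem 5.1.** *Assume (H1), random relabeling, the hinge loss, $B=1$ and $\eta=1/T$. Replace the ReLU by the identity, and suppose that some $z_j$ or $y_{ji}$ is initially nonzero. If $T$ exceeds a constant depending only on the inputs, then almost surely $\max_i|f(x_i)|\ge1$ infinitely often.*

*Proof.* We may restrict each $w_j$ to the span of the inputs, which has dimension at least $2$. For a neuron $\theta=(w,z)$, define the symmetric map $J_v\theta=(zv,\,w\cdot v)$. If all gains equal $1$, a task multiplies every neuron by the product $\Pi$ of its $T$ matrices $I+\ell J_{x_i}/T$.

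Given the labels, these factors are i.i.d., with mean $I+J_v/T$ for $v=\frac1n\sum_i\ell_ix_i$ and with variance $O(T^{-2})$. Hence $\Pi-e^{J_v}\to0$ in $L^2$ as $T\to\infty$, while $\Pi$ and $\Pi^{-1}$ stay bounded.

For a unit vector $\theta$, the symmetry of $v$ and the Cauchy–Schwarz inequality give
$$\mathbb E\log\|e^{J_v}\theta\|=\tfrac12\,\mathbb E\log\big(\|e^{J_v}\theta\|\,\|e^{-J_v}\theta\|\big)\ge0 .$$
Equality requires $\theta$ to be an eigenvector of every $J_v$. If $z\neq0$, all the $v$ would be parallel. If $z=0$, $w$ would be orthogonal to all of them. Both are impossible, because the $v$ have the same span as the inputs. By compactness, for large $T$ we get $\mathbb E\log\|\Pi\theta\|\ge c>0$ for all unit $\theta$. By the martingale strong law, successive task matrices send any nonzero vector to infinity almost surely.

Suppose all outputs stay in $(-1,1)$ from some task on. Then all gains equal $1$. Steps are invertible, so some neuron is nonzero, and $\max_i\sum_j(y_{ji}^2+z_j^2)\to\infty$. A step on $i$ changes $f(x_i)$ by
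$$a_i^2f(x_i)+a_ir_i\sum_j(y_{ji}^2+z_j^2),\qquad |a_i|=r_i/T .$$
Almost surely, infinitely many tasks begin with an input that attains the maximum. This contradicts the bound on the outputs. ∎

**Interpretation** With $T=m$ large and $\eta=1/m$, Theorems 3.2, 4.1 and 5.1 apply to the same stream and hyperparameters. A linear neuron undergoes hyperbolic rotations in several directions. These do not commute, and their product expands, as in Furstenberg (1963). A confined ReLU neuron rotates in one direction only. Its rotations largely cancel, and the contraction $1-a_i^2$ prevails.

## 6 Related work

The closest theory of plasticity loss is the invariance theorem of Joudaki et al. (2026). Wang et al. (2026) construct checkpoints at which gradient descent makes no progress. Farias and Jozefiak (2024) analyze a single ReLU whose target is chosen adversarially after initialization. Zhao et al. (2026) study limits on plasticity where gradient flow mispredicts finite-batch SGD. The preprint arXiv:2612.25645 finds that, under norm conditions, the expected loss of plasticity after a given number of tasks vanishes at infinite width. Theorems 3.2 and 4.1 show that in our setting the limits of large width and long time do not commute. We know of no published proof that unregularized SGD loses plasticity almost surely at every width and from every initialization.

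The attraction of SGD to states where its noise vanishes is known as stochastic collapse. Chen et al. (2023) give a sufficient condition for local attraction in a diffusion model, and Ziyin et al. (2023) study attraction to saddles through Lyapunov exponents. The decay of one isolated mode in (3) is an instance of their mechanism. Dufort-Labbé et al. (2025) model neuron death by random walks that get trapped in the inactive region. What we add is the global statement that the interacting network breaks into isolated modes. Lewandowski et al. (2025) showed that linear models and certain deep linear networks remain trainable, which motivated Section 5.

## 7 Discussion

For the networks studied here, no width, initialization or task length lets plain SGD keep learning forever. This confirms the thesis of Dohare et al. (2024) in a nonlinear model with both layers trained.

Our results are limited to one hidden layer, binary labels and no output bias, and they do not cover momentum or adaptive optimizers. The most useful next step would be a realistic estimate of the time at which collapse begins. That will require an argument based on typical tasks.

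## Appendix A: Proof of Theorem 3.1

### A.1 Masked networks

The induction runs over a larger class of systems. A *masked network* has between $1$ and $m$ neurons, and neuron $j$ sees only a set $A_j\subseteq\{1,\dots,n\}$ of inputs. It is active on $i$ if $i\in A_j$ and $y_{ji}>0$. Death, size and confinement are defined as before, with the maximum in $s_j$ taken over $A_j$. Put
$$F_i=\sum_{j\text{ active on }i}y_{ji}z_j .$$

The network follows (1) with *admissible* gains. These are any numbers $\gamma_e\in[0,1]$, determined by the batches seen so far (including the current one), such that
$$\ell_eF_{i_e}\le0\ \Rightarrow\ \gamma_e\ge g_0-\varepsilon_0,\qquad \ell_eF_{i_e}\ge0\ \Rightarrow\ \gamma_e\le g_0+\varepsilon_0 .$$
The original network has admissible gains because $g$ is nonincreasing.

To fix $\varepsilon_0$, let $X_i^\pm=\prod(1\pm\xi_i+\varepsilon_0)^2$, where the product runs over the steps of a task. There are finitely many possible tasks. At $\varepsilon_0=0$, (H2) gives $\mathbb E\log X_i^\pm=-\lambda_i<0$. We fix $\varepsilon_0\in(0,g_0/2]$ such that $\mathbb E\log X_i^\pm<0$ for all $i$. Set
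$$b=\tfrac12\eta g_0\min_ir_i,\qquad \kappa=1-b^2,\qquad H=4^T,\qquad \rho=\min_{i\ne k}\min(\rho_{ik},1-\rho_{ik}).$$

Call a pure task $(i,\ell)$ *corrective* if $\ell F_i\le0$ when it starts. Three facts follow directly from the definitions.

- **(F1)** One step changes $z_j$ and every $y_{jk}$ by at most $s_j$. In particular $s_j$ at most doubles.
- **(F2)** If $F_i\ge0$ then $a_i\le\xi_i+\varepsilon_0$. If $F_i\le0$ then $a_i\ge\xi_i-\varepsilon_0$.
- **(F3)** In a corrective task $(i,\ell)$, each $w_j$ moves only along $u_i$. We have $0\le\ell a_i<1$ at every step, and $\ell a_i\ge b$ at the first.

All constants below may depend on the inputs, $m$, $\eta$, $g_0$ and the task law. They never depend on the weights, masks or gains.

### A.2 Disconnecting a neuron from an input

**Lemma A.1.** *For every $\varepsilon>0$ there is an $L$ with the following property. If $s\le S$, then after $L$ successive corrective tasks on an input $i$, each neuron $j$ is in one of two situations.*

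- *(a) It is not active on $i$, and neither $|z_j|$ nor any activation exceeds its initial value.*
- *(b) It is active on $i$, with $y_{ji},|z_j|\le\varepsilon S$, and no activation exceeds its initial value by more than $\varepsilon S$.*

*Proof.* Let $P$ and $Q$ be the sums of $(y_{ji}+z_j)^2$ and $(y_{ji}-z_j)^2$ over the neurons active on $i$, so that $4F_i=P-Q$. By (2), a step multiplies their terms by $(1+a_i)^2$ and $(1-a_i)^2$. Terms may disappear, but none can enter.

By (F3), a corrective task multiplies the larger sum by at most $(1-b)^2\le\kappa$, the smaller by at most $H$, and $\sqrt{PQ}$ by at most $\kappa$. Let $M_N=\max(P,Q)$ after $N$ tasks. Since $\min(P,Q)\le\sqrt{PQ}$,
$$M_{N+1}\le\max(\kappa M_N,\ H\kappa^NM_0).$$
By induction, $M_N\le H\kappa^{N-1}M_0\le4mH\kappa^{N-1}S^2$. Choose $L$ so that this bound is at most $\varepsilon^2S^2$ for $N=L$.

A neuron that is still active then has $y_{ji}^2+z_j^2\le\varepsilon^2S^2$. Its activation $y_{jk}$ has changed by $\rho_{ik}$ times the change in $y_{ji}$, and $0<\rho_{ik}\le1$. This gives (b).

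A neuron that was initially inactive on $i$ has not moved. A neuron that became inactive has lowered $y_{ji}$, and hence all its activations. It remains to bound its $|z_j|$. Let $(y,z)$ be its coordinates just before its last move, and let $a$ be the value of $a_i$ at that step. From $y+az\le0<y$ we get $az<0$ and $y\le|a||z|<|z|$. Thus
$$|z+ay|=|z|-|a|y\le\frac{z^2-y^2}{|z|}\le\sqrt{z^2-y^2}.$$
Each earlier step multiplied $z^2-y^2$ by a factor in $(0,1]$. The right side is therefore at most the initial $|z_j|$, which gives (a). ∎

We call this sequence of tasks a *reset* of $i$ with tolerance $\varepsilon S$. A *sweep* resets all $n$ inputs, in any order.

Suppose $s\le S$ and $\varepsilon\le1/n$. Each reset increases $s$ by at most $\varepsilon S$, so every reset of the sweep starts with $s\le2S$. Hence the length of the sweep is bounded in terms of $\varepsilon$. At its end,
$$s\le n\varepsilon S. \tag{4}$$
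Indeed, a neuron that was in case (a) at every reset is dead. Any other neuron has $|z_j|\le\varepsilon S$. For each $i\in A_j$, it had $y_{ji}\le\varepsilon S$ after the reset of $i$, and each later reset added at most $\varepsilon S$.

**Lemma A.2.** *For all $c\in(0,1)$ and $R\ge1$ there is an $L$ with the following property. Suppose $|A_j|\ge2$ and $s_j>cs$. Then some sequence of at most $L$ pure tasks leads to a state in which either $j$ is dead, or $y_{jk}\le-Rs$ for some $k\in A_j$, with $s$ evaluated in the new state.*

*Proof.* Let $s^\circ$ be the initial value of $s$. We first make one activation of $j$ large.

Suppose that $y_{ji}<\rho bcs^\circ$ for all $i\in A_j$. Then $|z_j|>cs^\circ$. Run a corrective task $(i,\ell)$ on an input where $j$ is active. If $\ell z_j<0$, the first step lowers every activation of $j$ by at least $\rho bcs^\circ$, so $j$ dies and we are done. If $\ell z_j>0$, then $z_j$ keeps its sign, $y_{ji}$ never decreases, and the task ends with $y_{ji}\ge bcs^\circ$.

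We may therefore assume that $s\le S:=2^Ts^\circ$ and that the largest activation over $A_j$ satisfies $y_{ji}\ge\nu S$, where $\nu=2^{-T}\rho bc$. Pick $k\in A_j\setminus\{i\}$. Run a sweep with tolerance $\varepsilon S$ that resets $k$ first and $i$ second.

The reset of $k$ preserves $y_{ji}-\rho_{ik}y_{jk}$, which is initially at least $(1-\rho_{ik})y_{ji}\ge\rho\nu S$. It ends with $y_{jk}\le\varepsilon S$. At that moment,
$$y_{jk}-\rho_{ik}y_{ji}=(1-\rho_{ik}^2)y_{jk}-\rho_{ik}(y_{ji}-\rho_{ik}y_{jk})\le(\varepsilon-\rho^2\nu)S .$$
The reset of $i$ preserves the left side and ends with $y_{ji}\le\varepsilon S$. It therefore ends with $y_{jk}\le(2\varepsilon-\rho^2\nu)S$. After the remaining resets, $y_{jk}\le(n\varepsilon-\rho^2\nu)S$. Taking $n\varepsilon=\rho^2\nu/(R+1)$ and using (4) gives $y_{jk}\le-Rn\varepsilon S\le-Rs$. ∎

### A.3 Decay when the largest neurons see one input

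Call neuron $j$ *private* if $|A_j|=1$ and *shared* if $|A_j|\ge2$. Let $D$ be the largest size of a shared neuron, with $D=0$ if there is none.

**Lemma A.3.** *There are constants $\alpha,c,\mu\in(0,1)$ and $C$, and a function $V$ of the state with $0\le V\le Cs^{2\alpha}$, with the following property. If a task starts with $D\le cs$, then $s^{2\alpha}\le V$, and the value $V'$ at the end of the task satisfies $\mathbb E[V'\mid\text{past}]\le\mu V$.*

*Proof.* Since $\mathbb E\log X_i^\pm<0$, we can choose $\alpha\in(0,1)$ and then $\delta\in(0,1/2)$ such that
$$\mathbb E(X_i^\pm)^\alpha\le1-2\delta\quad\text{for all }i,\qquad q(1-\kappa^\alpha)\ge2\delta .$$
Let $P_i$ and $Q_i$ be the sums of $(y_{ji}+z_j)^2$ and $(y_{ji}-z_j)^2$ over the living neurons with $A_j=\{i\}$. With $\Lambda=2H^2/\delta$, set
$$V=\sum_i\Big(P_i^\alpha+Q_i^\alpha+\Lambda(P_iQ_i)^{\alpha/2}\Big).$$
The bound $V\le Cs^{2\alpha}$ follows from $P_i,Q_i\le4ms^2$.

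Below, unprimed quantities are evaluated at the start of the task and primed ones at its end. If $F_i\ge0$ before every step, then (2) and (F2) give $P_i'\le X_i^+P_i$.

Otherwise $F_i<0$ at some moment. By (F1), the shared neurons contribute at most $mHD^2$ to $|F_i|$. At that moment the first sum is therefore at most $H(Q_i+4mD^2)$, so $P_i'\le H^2(Q_i+4mD^2)$. We also have $P_i'\le HP_i$, and hence $P_i'\le H^2(\sqrt{P_iQ_i}+4mD^2)$.

In both cases,
$$(P_i')^\alpha\le(X_i^+)^\alpha P_i^\alpha+H^2\big((P_iQ_i)^{\alpha/2}+4mD^{2\alpha}\big).$$
The same bound holds for $Q_i$, with $X_i^-$ in place of $X_i^+$.

The quantity $\sqrt{P_iQ_i}$ never increases. With probability at least $q$, the task is corrective on $i$ and multiplies it by at most $\kappa$. Thus $\mathbb E(P_i'Q_i')^{\alpha/2}\le(1-2\delta)(P_iQ_i)^{\alpha/2}$. Summing these bounds gives
$$\mathbb E\,V'\le(1-\delta)V+8nmH^2D^{2\alpha}.$$

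Define $c$ by $8nmH^2c^{2\alpha}=\delta/2$, and suppose $D\le cs$. Then either $s=0$ or the largest neuron is private. In the second case $\max(P_i,Q_i)\ge s^2$ for its input $i$. In both cases $s^{2\alpha}\le V$, and the lemma holds with $\mu=1-\delta/2$. ∎

### A.4 Induction on the connections

**Lemma A.4.** *For every integer $h\ge0$ there are $\pi_h\in(0,1]$ and $R_h\ge1$ with the following property. Consider any masked network with $\sum_j|A_j|\le h$, any initial weights and any admissible gains. With probability at least $\pi_h$,*
$$\sum_{t\ge0}s(t)\le R_h\,s(0)\quad\text{and at least one neuron is eventually confined.} \tag{5}$$

*Proof.* For $h=0$ all neurons are dead. Assume the claim for $h-1$.

Let $\tau$ be the least $N\ge0$ such that $D>cs$ after $N$ tasks, and let $V_N$ be the value of $V$ after $N$ tasks. By Lemma A.3, $\mu^{-(N\wedge\tau)}V_{N\wedge\tau}$ is a nonnegative supermartingale. By the maximal inequality, it never exceeds $2V_0$ on an event $E$ of probability at least $1/2$. This event is determined by the first $\tau$ tasks.

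On $E$, we have $s(NT)^{2\alpha}\le2C\mu^Ns(0)^{2\alpha}$ for all $N<\tau$. With (F1), this gives a constant $C'\ge1$ such that
$$\sum_{t\le\tau T}s(t)\le C's(0). \tag{6}$$
If $\tau=\infty$, then $D\le cs$ initially, so the network has a private neuron or all its neurons are dead. Hence (5) holds on $E\cap\{\tau=\infty\}$, provided $R_h\ge C'$.

Now condition on a history in $E\cap\{\tau<\infty\}$. Apply Lemma A.2 with $R=R_{h-1}$ to the largest shared neuron $j$. With probability at least $q^L$, the next tasks are the ones it prescribes. At the time $t_1$ when they end, there is a $k\in A_j$ such that either $j$ is dead or $y_{jk}\le-R_{h-1}s(t_1)$.

From $t_1$ on, run a second network with the same weights and tasks, but with $k$ deleted from $A_j$. Give it the gains of the first network until neuron $j$ of the first network becomes active on $k$, and gains $g_0$ afterwards. Before that moment, the two networks have the same weights, outputs $F_i$ and sizes. The gains of the second network are therefore admissible. By induction, it satisfies (5) from time $t_1$, with constant $R_{h-1}$, with probability at least $\pi_{h-1}$.

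On that event, $j$ never becomes active on $k$. This is clear if $j$ is dead. Otherwise (F1) and an induction on $t$ give
$$y_{jk}(t)\le-R_{h-1}s(t_1)+\sum_{t_1\le t'<t}s(t')\le0 .$$
The two networks thus coincide forever. Combining this with (6) and (F1) proves (5), with
$$R_h=C'\big(1+2^{LT}(LT+R_{h-1})\big),\qquad \pi_h=\tfrac12q^L\pi_{h-1}.\qquad∎$$

### A.5 Conclusion

For any masked network, let $\mathcal C$ be the event that $\sum_ts(t)<\infty$ and at least one neuron is eventually confined. Lemma A.4 applies afresh after each task, so
$$\mathbb P(\mathcal C\mid\text{first }N\text{ tasks})\ge\pi_{mn}\qquad\text{for every }N.$$
By Lévy's zero–one law, the left side converges almost surely to $\mathbf 1_{\mathcal C}$. Hence $\mathbb P(\mathcal C)=1$.

For the original network, this proves that $\sum_ts(t)<\infty$ almost surely. Its outputs therefore tend to $0$, and its gains tend to $g_0$.

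It remains to show that every neuron is eventually confined. Fix $j$ and $N$, and condition on the first $N$ tasks. Consider the one-neuron network that starts from the current weights of neuron $j$ and uses the gains of the original network, clipped to $[g_0-\varepsilon_0,g_0+\varepsilon_0]$. These gains are admissible, so its only neuron is eventually confined almost surely.

This holds simultaneously for all $j$ and $N$. Almost surely, there is an $N$ after which no clipping occurs. For that $N$, each one-neuron network follows the corresponding neuron of the original network exactly. This proves Theorem 3.1. ∎
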